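\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{itemsep=0ex,label={\rm(\alph*)}}

\newcommand{\R}{\mathbb R}
\newcommand{\Hs}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\Lag}{\mathcal L}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dom}{dom}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\title{Lagrange Multipliers and Strong Duality,\\ One Constraint at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We give a short proof of strong Lagrangian duality for convex programs in Hilbert spaces under the quasi-relative interior Slater condition of Nam, Sandine, and Tran-Dinh. The multipliers are chosen one at a time, each either zero or an infimum of quotients. The proof uses only the definitions and induction. It needs no separation theorem, no existence theorem for subgradients, and no calculus of relative interiors. We then deduce the version with affine inequality constraints, the Karush--Kuhn--Tucker conditions, and duality for the constrained support vector machine.

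\medskip
\noindent\textbf{Keywords.} Strong duality, Lagrange multipliers, Slater condition, quasi-relative interior.

\section{Introduction}

A Lagrange multiplier lets one remove a constraint from a convex program without changing the optimal value. Slater \cite{slater} showed that convex inequality constraints have multipliers when they can be satisfied strictly. Affine equations cannot be satisfied strictly, so they call for an interiority assumption on the underlying convex set $\Theta$. In finite dimensions the relative interior serves this purpose; see \cite[Theorem~28.2]{r}. In infinite dimensions, Borwein and Lewis \cite{bl} introduced the quasi-relative interior $\qri(\Theta)$ as a substitute. Nam, Sandine, and Tran-Dinh \cite[Theorem~3.17]{nst} proved strong duality in Hilbert spaces when some point of $\qri(\Theta)$ satisfies the equations $\A w=b$ and satisfies the inequalities strictly. This theorem is the subject of the present paper.

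The proof in \cite{nst} follows the usual textbook route; compare \cite[Section~5.3.2]{bv} and \cite[Theorem~8.14]{bss}. It separates the origin properly from an auxiliary convex set and checks the signs of the coefficients. It then excludes a zero coefficient of the objective by the formula $\A(\qri(\Theta))=\ri(\A(\Theta))$ of \cite[Proposition~2.10]{bl}. The other standard route takes a subgradient of the optimal value function; see \cite[Section~29]{r}. That route is brief to write down, but it rests on the same formula and on the supporting hyperplane theorem. For inequality constraints alone, more elementary arguments are known, and these are the closest to ours. Basu, Martin, and Ryan \cite[Theorem~5.2]{bmr} derive Slater's theorem from a theory of Fourier--Motzkin elimination for semi-infinite linear programs. P\'ales \cite{pales} obtains a multiplier rule for generalized convex inequalities by induction on the number of functions.

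Our proof removes the constraints one by one, equations included. The step for a single constraint is a classical calculation, the one that extends a functional by one dimension in the Hahn--Banach theorem. To remove an equation by this step, its affine function must take both signs on the set cut out by the remaining equations. The main observation is that the induction settles this point too. If the function takes only one sign, we apply the induction hypothesis \emph{with that function as the objective}, and the definition of $\qri(\Theta)$ then shows that the equation is redundant. The objective keeps the coefficient $1$ throughout, so there is no degenerate multiplier to exclude. Our contribution is this proof, and we claim no novelty for the theorems themselves.

Section~2 contains the definitions and two lemmas. Section~3 proves the duality theorem (Theorem~\ref{main}) from these lemmas alone, and then derives the case of affine inequalities and the Karush--Kuhn--Tucker (KKT) conditions. Section~4 treats the constrained support vector machine (SVM).

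In what follows, $\Hs$ is a real Hilbert space with inner product $\la\cdot,\cdot\ra$. We write $\cone(S)=\{ts\mid t\ge 0,\ s\in S\}$ for $S\subset\Hs$, and $\R^m_+$ for the set of vectors with nonnegative entries. Empty sums equal zero.

\section{Two Elementary Tools}

\subsection{The quasi-relative interior}

For a convex set $\Theta\subset\Hs$, put
\begin{equation*}
\qri(\Theta)=\big\{u\in\Theta\;\big|\;\overline{\cone(\Theta-u)}\ \text{is a linear subspace}\big\}.
\end{equation*}
We need only the following well-known consequence of this definition.

\begin{Lemma}\label{flat}
Let $u\in\qri(\Theta)$, and let $\psi\colon\Hs\to\R$ be a continuous affine function with $\psi(u)=0$. If $\psi\ge0$ on $\Theta$, then $\psi=0$ on $\Theta$.
\end{Lemma}

\begin{proof}
The continuous linear functional $v\mapsto\psi(u+v)$ is nonnegative on $\Theta-u$, and hence on $\overline{\cone(\Theta-u)}$. This set is a subspace, so the functional vanishes on it.
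\end{proof}

\subsection{The multiplier of a single constraint}

The next lemma handles one inequality or one equation by the same formula.

\begin{Lemma}\label{one}
Let $C$ be a convex set, and let $\ph,c\colon C\to\R$ be convex functions such that $c$ takes a negative value.
\begin{enumerate}
\item If $\ph\ge0$ wherever $c\le0$, then $\ph+\lambda c\ge0$ on $C$ for some $\lambda\ge0$.
\item If $c$ is affine and also takes a positive value, and $\ph\ge0$ wherever $c=0$, then $\ph+\lambda c\ge0$ on $C$ for some $\lambda\in\R$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Suppose that $x,y\in C$ satisfy $c(x)<0<c(y)$. The convex combination
\begin{equation*}
z=\frac{c(y)\,x-c(x)\,y}{c(y)-c(x)}
\end{equation*}
has $c(z)\le0$, with equality if $c$ is affine. In both cases $\ph(z)\ge0$. The convexity of $\ph$ therefore gives $c(y)\ph(x)-c(x)\ph(y)\ge0$, that is,
\begin{equation}\label{slopes}
-\frac{\ph(y)}{c(y)}\le-\frac{\ph(x)}{c(x)}.
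\end{equation}
Define
\begin{equation*}
\lambda=\inf\Big\{-\frac{\ph(x)}{c(x)}\;\Big|\;x\in C,\ c(x)<0\Big\}.
\end{equation*}
This set of quotients is nonempty. It is bounded below by $0$ in case (a), and it is bounded below in case (b) because of \eqref{slopes}. The inequality $\ph(w)+\lambda c(w)\ge0$ now holds by the definition of $\lambda$ if $c(w)<0$, by \eqref{slopes} if $c(w)>0$, and by hypothesis if $c(w)=0$.
\end{proof}

\section{Duality and Multipliers via Removal of Constraints}

\subsection{The problem and its dual}

Consider the convex program
\begin{equation}\label{P}
\left\{\begin{array}{ll}
\displaystyle\min_{w\in\Theta} & f(w),\\[1ex]
\mathrm{s.t.} & g_i(w)\le0\ \text{ for } i=1,\ldots,m,\\[0.5ex]
& \A w=b.
\end{array}\right.
\end{equation}
Here $\Theta\subset\Hs$ is convex, $f,g_i\colon\Theta\to\R$ are convex, $\A\colon\Hs\to\R^q$ is continuous and linear, and $b\in\R^q$. We allow $m=0$ and $q=0$. The Lagrange function and the dual function are
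\begin{equation*}
\Lag(w,\lambda,\eta)=f(w)+\sum_{i=1}^m\lambda_ig_i(w)+\la\eta,\A w-b\ra,
\qquad
\widehat\Lag(\lambda,\eta)=\inf_{w\in\Theta}\Lag(w,\lambda,\eta).
\end{equation*}
The dual problem is to maximize $\widehat\Lag$ over $\R^m_+\times\R^q$. Let $p$ and $d$ denote the primal and dual optimal values. For feasible $w$ and $\lambda\in\R^m_+$ we have $\Lag(w,\lambda,\eta)\le f(w)$, which gives weak duality $d\le p$.

\begin{Definition}\label{slater}
Problem \eqref{P} satisfies the \emph{Slater condition} if
\begin{enumerate}
\item some $u\in\Theta$ satisfies $\A u=b$ and $g_i(u)<0$ for $i=1,\ldots,m$;
\item some $\tilde u\in\qri(\Theta)$ satisfies $\A\tilde u=b$.
\end{enumerate}
Requirement (b) is omitted when $q=0$.
\end{Definition}

The hypothesis of \cite[Theorem~3.17]{nst} is the case $u=\tilde u$. The weaker form with two points comes from \cite[Remark~3.11]{nst}.

\subsection{Strong duality under the Slater condition}

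We can now prove the main theorem.

\begin{Theorem}\label{main}
Suppose that \eqref{P} satisfies the Slater condition. Then $p=d$. If this value is finite, then the dual problem has an optimal solution.
\end{Theorem}

\begin{proof}
Since $d\le p\le f(u)$, we may assume that $p$ is finite. It suffices to find $\lambda\in\R^m_+$ and $\eta\in\R^q$ such that $\Lag(\cdot,\lambda,\eta)\ge p$ on $\Theta$.

\medskip\noindent
\textbf{Step 1: the inequalities.} For $k=0,\ldots,m$, let
\begin{equation*}
C_k=\big\{w\in\Theta\;\big|\;\A w=b,\ g_i(w)\le0\text{ for }1\le i\le k\big\}.
\end{equation*}
Each of these convex sets contains $u$, and $f-p\ge0$ on $C_m$. Apply Lemma~\ref{one}(a) for $k=m,\ldots,1$ in turn, with $C=C_{k-1}$, $c=g_k$, and $\ph=f-p+\sum_{i>k}\lambda_ig_i$. This produces $\lambda_m,\ldots,\lambda_1\ge0$ such that
\begin{equation}\label{step1}
f-p+\sum_{i=1}^m\lambda_ig_i\ge0\quad\text{on }C_0.
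\end{equation}

\noindent
\textbf{Step 2: the equations.} Write $\A w-b=(a_1(w),\ldots,a_q(w))$, and let
\begin{equation*}
\Theta_k=\big\{w\in\Theta\;\big|\;a_j(w)=0\text{ for }1\le j\le k\big\},
\end{equation*}
so that $\Theta_0=\Theta$ and $\Theta_q=C_0$. We prove the following by induction on $k$.
\begin{quote}
$(S_k)$ \ If a convex function $\ph\colon\Theta\to\R$ is nonnegative on $\Theta_k$, then $\ph+\sum_{j\le k}\eta_ja_j\ge0$ on $\Theta$ for some $\eta_1,\ldots,\eta_k\in\R$.
\end{quote}
Statement $(S_0)$ is trivial. Assume $(S_{k-1})$, and let $\ph$ be as in $(S_k)$.

If $a_k$ takes both signs on $\Theta_{k-1}$, then Lemma~\ref{one}(b) gives $\eta_k$ with $\ph+\eta_ka_k\ge0$ on $\Theta_{k-1}$. We conclude by applying $(S_{k-1})$ to this convex function.

Otherwise, replacing $a_k$ by $-a_k$ if necessary, we have $a_k\ge0$ on $\Theta_{k-1}$. Applying $(S_{k-1})$ to $a_k$ itself gives real numbers $\gamma_j$ such that
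\begin{equation*}
\psi=a_k+\sum_{j<k}\gamma_ja_j\ge0\quad\text{on }\Theta.
\end{equation*}
Since $\psi(\tilde u)=0$, Lemma~\ref{flat} shows that $\psi=0$ on $\Theta$. Hence $a_k=0$ on $\Theta_{k-1}$, which means that $\Theta_k=\Theta_{k-1}$. Thus $(S_{k-1})$ applies to $\ph$, and we take $\eta_k=0$.

This completes the induction. Applying $(S_q)$ to the function in \eqref{step1} gives $\Lag(\cdot,\lambda,\eta)\ge p$ on $\Theta$.
\end{proof}

\begin{Remark}
The proof does not require $f$ or $g_i$ to be continuous, $\Theta$ to be closed, $\A$ to be surjective, or the primal infimum to be attained. The topology of $\Hs$ enters only through Lemma~\ref{flat}, so the proof is valid in every real topological vector space.
\end{Remark}

\subsection{Affine inequality constraints}

We next allow affine inequalities that need not hold strictly anywhere, as in \cite[Theorem~3.7 and Remark~3.18]{nst}. Let $\ell_j(w)=\la v_j,w\ra-\beta_j$, where $v_j\in\Hs$ and $\beta_j\in\R$, and put
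\begin{equation*}
P=\big\{w\in\Hs\;\big|\;\A w=b,\ \ell_j(w)\le0\text{ for }j=1,\ldots,r\big\}.
\end{equation*}
With the other data as in \eqref{P}, consider the problem
\begin{equation}\label{Q}
\left\{\begin{array}{ll}
\displaystyle\min_{w\in\Theta} & f(w),\\[1ex]
\mathrm{s.t.} & g_i(w)\le0\ \text{ for } i=1,\ldots,m,\\[0.5ex]
& w\in P.
\end{array}\right.
\end{equation}
Its Lagrange function has the additional term $\sum_j\mu_j\ell_j(w)$, and its dual problem is posed over $(\lambda,\mu,\eta)\in\R^m_+\times\R^r_+\times\R^q$.

\begin{Definition}\label{slater2}
Problem \eqref{Q} satisfies the \emph{Slater condition} if some $u\in\Theta\cap P$ has $g_i(u)<0$ for all $i$ and, unless $q=r=0$, the set $\qri(\Theta)\cap P$ is nonempty.
\end{Definition}

This case is usually treated with a separation theorem for polyhedra \cite[Theorem~20.2]{r} or with the corresponding normal cone formula \cite[Theorem~2.2]{nst}. We instead turn an inequality into an equation and discard it if its multiplier has the wrong sign. This device is borrowed from inductive proofs of the linear Farkas lemma; see, for example, \cite{bartl}.

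\begin{Lemma}\label{poly}
Let $\tilde u\in\qri(\Theta)\cap P$, and let $\ph\colon\Theta\to\R$ be convex and nonnegative on $\Theta\cap P$. Then there exist $\mu\in\R^r_+$ and $\eta\in\R^q$ such that
\begin{equation}\label{cert}
\ph(w)+\sum_{j=1}^r\mu_j\ell_j(w)+\la\eta,\A w-b\ra\ge0\quad\text{for all }w\in\Theta.
\end{equation}
\end{Lemma}

\begin{proof}
We use induction on the number of indices $j$ with $\ell_j(\tilde u)=0$, allowing any number of equations. If there is no such index, apply Theorem~\ref{main} with $f=\ph$, $g_j=\ell_j$, and $u=\tilde u$, noting that $0\le p\le\ph(\tilde u)$.

Otherwise we may assume that $\ell_r(\tilde u)=0$. Replace $\ell_r\le0$ by the equation $\ell_r=0$. The induction hypothesis gives \eqref{cert} with $\mu_1,\ldots,\mu_{r-1}\ge0$ and $\mu_r\in\R$. If $\mu_r\ge0$, we are done.

Suppose that $\mu_r<0$, and let $w\in\Theta$ satisfy $\A w=b$ and $\ell_j(w)\le0$ for $j<r$. If $\ell_r(w)\le0$, then $\ph(w)\ge0$ by hypothesis. If $\ell_r(w)>0$, then $\ph(w)\ge-\mu_r\ell_r(w)>0$ by \eqref{cert}. So the induction hypothesis also applies with the constraint $\ell_r\le0$ deleted. It gives new multipliers satisfying \eqref{cert} with $\mu_r=0$.
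\end{proof}

\begin{Theorem}\label{mixed}
Suppose that \eqref{Q} satisfies the Slater condition. Then its primal and dual optimal values agree. If this value is finite, then the dual problem has an optimal solution.
\end{Theorem}

\begin{proof}
Weak duality holds as before, so we may assume that the primal value $p$ is finite. Repeat Step~1 in the proof of Theorem~\ref{main} with $w\in P$ in place of $\A w=b$. This gives \eqref{step1} on $\Theta\cap P$. If $q=r=0$, we are done. Otherwise apply Lemma~\ref{poly} to the function in \eqref{step1}.
\end{proof}

\subsection{The Karush--Kuhn--Tucker conditions}

For a proper convex function $h\colon\Hs\to\R\cup\{\infty\}$ and a point $w_0$ of $\dom(h)=\{w\mid h(w)<\infty\}$, write
\begin{equation*}
\partial h(w_0)=\big\{v\in\Hs\;\big|\;\la v,w-w_0\ra\le h(w)-h(w_0)\text{ for all }w\in\Hs\big\}.
\end{equation*}
The multipliers have already been constructed. To express optimality through the subdifferentials of the individual functions, we use the classical Moreau--Rockafellar sum rule, as does \cite{nst}. It states that if $f_1,\ldots,f_n\colon\Hs\to\R$ are continuous and convex and $t_1,\ldots,t_n\ge0$, then
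\begin{equation}\label{sum}
\partial\Big(h+\sum_{i=1}^nt_if_i\Big)(w_0)=\partial h(w_0)+\sum_{i=1}^nt_i\,\partial f_i(w_0);
\end{equation}
see \cite[Sections~2.4 and~2.8]{z}. This rule is used only in the next corollary.

\begin{Corollary}\label{kkt}
Let $f,g_i\colon\Hs\to\R$ be continuous and convex, and let $h$ be proper and convex. Consider \eqref{Q} with objective $f+h$ and $\Theta=\dom(h)$, and suppose that the Slater condition holds. A feasible point $w_0$ is optimal if and only if there exists $(\lambda,\mu,\eta)\in\R^m_+\times\R^r_+\times\R^q$ such that
\begin{equation}\label{stat}
0\in\partial f(w_0)+\partial h(w_0)+\sum_{i=1}^m\lambda_i\partial g_i(w_0)+\sum_{j=1}^r\mu_jv_j+\A^*\eta
\end{equation}
and $\lambda_ig_i(w_0)=0$, $\mu_j\ell_j(w_0)=0$ for all $i$ and $j$. Here $\A^*$ is the adjoint of $\A$.
\end{Corollary}

\begin{proof}
For given multipliers, let
\begin{equation*}
L=f+h+\sum_i\lambda_ig_i+\sum_j\mu_j\ell_j+\la\eta,\A(\cdot)-b\ra.
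\end{equation*}
By \eqref{sum}, inclusion \eqref{stat} says exactly that $w_0$ minimizes $L$.

If $w_0$ is optimal, Theorem~\ref{mixed} gives multipliers with $L\ge p=(f+h)(w_0)$. Then
\begin{equation*}
p\le L(w_0)=p+\sum_i\lambda_ig_i(w_0)+\sum_j\mu_j\ell_j(w_0).
\end{equation*}
Every term in the two sums is nonpositive, so all of them vanish and $w_0$ minimizes $L$. Conversely, the stated conditions give
\begin{equation*}
(f+h)(w)\ge L(w)\ge L(w_0)=(f+h)(w_0)
\end{equation*}
for every feasible $w$.
\end{proof}

\begin{Remark}
The case $q=r=0$ is \cite[Theorem~3.2]{nst}, without its assumption $\partial h(w_0)\neq\emptyset$. If $h$ equals $0$ on $\Theta$ and $\infty$ elsewhere, then $\partial h(w_0)$ is the normal cone to $\Theta$ at $w_0$. This choice gives Corollary~3.5 and Theorems~3.7 and~3.10 of \cite{nst}, under the weaker hypotheses of Remarks~3.8 and~3.11 there.
\end{Remark}

\section{Application to the Constrained Support Vector Machine}

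Let $\mathbf x_j\in\Hs$ and $y_j\in\{-1,1\}$ for $j=1,\ldots,r$, and let $\Theta\subset\Hs$ be closed and convex. The hard-margin constrained SVM of \cite{nst} is
\begin{equation}\label{svm}
\left\{\begin{array}{ll}
\displaystyle\min_{w\in\Theta} & \frac12\|w\|^2,\\[1ex]
\mathrm{s.t.} & y_j\la\mathbf x_j,w\ra\ge1\ \text{ for } j=1,\ldots,r.
\end{array}\right.
\end{equation}
Put $z_\mu=\sum_j\mu_jy_j\mathbf x_j$. Completing the square puts the Lagrange function in the form
\begin{equation}\label{square}
\Lag(w,\mu)=\tfrac12\|w-z_\mu\|^2-\tfrac12\|z_\mu\|^2+\sum_{j=1}^r\mu_j.
\end{equation}
The dual problem is therefore to maximize $\frac12\operatorname{dist}(z_\mu,\Theta)^2-\frac12\|z_\mu\|^2+\sum_j\mu_j$ over $\mu\in\R^r_+$. The following corollary recovers \cite[Theorems~4.5(a)--(c) and~4.6]{nst}.

\begin{Corollary}
Suppose that \eqref{svm} has a feasible point in $\qri(\Theta)$.
\begin{enumerate}
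\item Problem \eqref{svm} has a unique solution $w_0$, the dual problem has a solution, and the two optimal values agree.
\item For each dual solution $\mu$, the point $w_0$ is the projection of $z_\mu$ onto $\Theta$, and $y_j\la\mathbf x_j,w_0\ra=1$ whenever $\mu_j>0$.
\end{enumerate}
\end{Corollary}

\begin{proof}
(a) The feasible set is a nonempty closed convex subset of a Hilbert space, so it has a unique point $w_0$ of least norm. The other assertions are Theorem~\ref{mixed} with $m=q=0$.

(b) By (a), $\Lag(w,\mu)\ge\frac12\|w_0\|^2\ge\Lag(w_0,\mu)$ for all $w\in\Theta$. Hence $w_0$ minimizes \eqref{square} over $\Theta$, so it is the projection of $z_\mu$. Taking $w=w_0$ shows that the nonpositive numbers $\mu_j(1-y_j\la\mathbf x_j,w_0\ra)$ sum to zero, so each of them vanishes.
\end{proof}

\end{document}
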